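\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\M{\mathsf{M}}
\newcommand\Nm{\mathsf{N}}
\newcommand\FI{\mathcal{I}}
\newcommand\CC{\mathcal{C}}
\newcommand\TT{\mathcal{T}}
\newcommand\GG{\mathcal{G}}

\begin{document}

\title{The approximation threshold of partially nested linear quadratic
systems with non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-horizon linear quadratic systems with arbitrary partially nested
information are considered. The noise is generated by independent scalars,
each of which is Gaussian or has a fixed zero-mean law $\mu$ with finite
moments of all orders. An exact formula is derived for the worst-case ratio
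$\Gamma_d$ between the cost of the best polynomial strategy of degree $d$ and
the optimal cost. For linear strategies, this ratio is the variance of $\mu$
times its Fisher information. It is shown that
$\Gamma_\infty=\lim_d\Gamma_d$ is the threshold of efficient design. If $\mu$
has rational moments, every larger ratio is achieved in time polynomial in the
bit length of the model. Under the randomized exponential time hypothesis, no
smaller ratio is, either for estimating the optimal cost or for designing a
controller. If $\mu$ has no continuously differentiable density, then
$\Gamma_\infty=\Gamma_1$, so, under the same hypothesis, no efficient method
has a better guarantee than the best linear strategy. The threshold is exactly
$2$ for Laplace noise and is infinite for uniform or discrete noise. Under the
hypothesis, one scalar with any non-Gaussian law $\mu$ already rules out a
fully polynomial approximation scheme. The proofs use Appell polynomials, a
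worst-case averaging team, and a construction that confines the control laws
of a team to polynomials unless a given graph has a clique.
\end{abstract}

\section{Introduction}

Sensor errors in networked control systems are often bounded, quantized, or
more heavy-tailed than a Gaussian. The designer of such a system can use the
best linear controller, which depends only on the noise covariances, or can
search for a non-linear one. To choose, the designer needs to know how much the
linear controller can lose and how much of the loss a tractable method can
recover.

For centralized linear quadratic systems, the second question reduces to
filtering: the optimal action is a Riccati gain applied to the conditional
mean of the state, whatever the noise law. When the conditional mean is too
expensive, polynomial filters are a standard substitute~\cite{CGR}.

For decentralized systems, the theory is largely Gaussian. Linear strategies
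are then optimal for static teams~\cite{Radner} and for partially nested
information structures~\cite{HoChu}, and state-space descriptions are known
for several graphs and delay patterns~\cite{LN,LL,NL}. Afshari and
Mahajan~\cite{AM} removed the Gaussian assumption for a star network in which
every agent sees the state of the hub. Their optimal strategy combines Riccati
gains with non-linear filters, and their best linear strategy replaces these by
linear filters. They observe that the gap between the two depends on the noise
law, and ask what survives under delayed sharing and more general coupling.
Kulkarni~\cite{Kulkarni} showed that linear strategies are asymptotically
optimal for most static teams with high-dimensional log-concave noise. Lin and
Bitar~\cite{LB} compute suboptimality bounds for affine strategies, one
instance at a time.

The classical hardness results concern general finite
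teams~\cite{TA} and discrete versions of Witsenhausen's
problem~\cite{PT,Olshevsky}. Those problems are non-convex, and the
distribution is part of the input. Recent hardness results for linear quadratic
regulation use succinctly described, exponentially large matrices~\cite{SL}.
These results do not address an explicitly given, convex, partially nested
problem with a fixed noise law.

In this paper, we answer both questions, in the worst case, for the class of
all finite-horizon partially nested systems. We fix a zero-mean scalar law
$\mu$ with variance $\sigma^2$ and finite moments of all orders. The noise is a
linear function of independent scalars, each Gaussian or with law $\mu$. The
graph, delays, dimensions, horizon, and cost are arbitrary.

Our first main result (Theorems~\ref{thm:formula} and~\ref{thm:values})
determines the worst-case ratio $\Gamma_d$ between the cost of the best
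polynomial strategy of degree $d$ and the optimal cost. The formula involves
only $\mu$ and $d$. It shows that:
\begin{itemize}
\item $\Gamma_1=\sigma^2\FI(\mu)$, where $\FI$ is the Fisher information.
\item If $\mu$ has no continuously differentiable density, then
  $\Gamma_d=\Gamma_1$ for all $d$. For smoother laws, such as the logistic,
  higher degree can help.
\end{itemize}

Our second main result (Theorem~\ref{thm:main}) is that no efficient method
has a better worst-case guarantee than polynomial strategies, assuming the
randomized exponential time hypothesis. Here ``efficient'' means polynomial in
the bit length of the model, as in the Gaussian case. Under this hypothesis:
\begin{itemize}
\item No ratio below $\Gamma_\infty=\lim_d\Gamma_d$ is achievable, whatever
  form the controller takes. Thus, for Laplace noise, the best linear strategy
  is within a factor $2$ of optimal and no efficient method guarantees
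  $2-\varepsilon$. For uniform noise, none guarantees any constant.
\item For every non-Gaussian $\mu$, there is no fully polynomial approximation
  scheme, even if only one scalar has law $\mu$.
\end{itemize}
The hard instances are static teams with many agents and large cost weights.

Several ingredients have classical antecedents. For a single estimator, the
bound by $\sigma^2\FI(\mu)$ follows from the van Trees inequality~\cite{VT}.
The operators we use are the terms of the Appell expansion~\cite{AT}. Our
worst-case team enforces unbiasedness conditions like those behind the
Bhattacharyya bounds~\cite{Bh}. Deducing that a function is a polynomial from
vanishing finite differences is the method of the Darmois--Skitovich
theorem~\cite{KLR}. The plan of converting any bad instance for one algorithm
into hardness for all algorithms is inspired by Raghavendra's theorem on
constraint satisfaction~\cite{Rag}, although our reduction is different.

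\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\E|f|^2$. The class
$\CC$ consists of the smooth functions which, together with each of their
derivatives, grow at most polynomially. The Fisher information
$\FI(\mu)\in(0,\infty]$ is the least constant such that
\begin{equation}\label{eq:fisher}
 \Bigl(\int f'\,d\mu\Bigr)^2\le \FI(\mu)\int f^2\,d\mu
 \quad\text{for all } f\in C_c^\infty(\R).
\end{equation}
It equals $\int (p')^2/p$ if $\mu$ has an absolutely continuous density $p$,
and is infinite otherwise~\cite[Sec.~4.4]{Huber}. If $\mu$ has all moments, a
cutoff argument extends~\eqref{eq:fisher} to $f\in\CC$.

\section{Model and Problem formulation}

\subsection{Problem formulation}

\subsubsection{System dynamics}
Finitely many agents control the system
\begin{align*}
 x(t+1)&=A(t)x(t)+B(t)u(t)+w(t),\\
 y_i(t)&=C_i(t)x(t)+v_i(t),\qquad t=1,\dots,T,
\end{align*}
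where agent $i$ chooses the block $u_i(t)$ of $u(t)$. The initial state and all
noises are given linear functions of a vector $\omega$, whose coordinates are
the \emph{primitive variables}.

\begin{assumption}\label{ass:noise}
The primitive variables are independent. Each is standard Gaussian or has a
fixed law $\mu$ with zero mean, variance $\sigma^2>0$, and finite moments of
all orders.
\end{assumption}
This assumption is in force throughout.

\subsubsection{Information structure}
The information $I_i(t)$ of agent $i$ is a specified set of observations
$y_j(\tau)$, $\tau\le t$, and actions $u_j(\tau)$, $\tau<t$. It is
\emph{partially nested}: if $u_j(\tau)$ belongs to $I_i(t)$, or enters an
observation in $I_i(t)$ with a non-zero coefficient, then
$I_j(\tau)\cup\{u_j(\tau)\}\subseteq I_i(t)$. Let $I^s_i(t)$ list the values
that the observations in $I_i(t)$ would take if all actions were zero. It is
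obtained from $I_i(t)$ by subtracting a linear function of known actions.

\subsubsection{Admissible control strategies}
A \emph{strategy} makes each $u_i(t)$ a measurable, square integrable function
of $I_i(t)$. It is a \emph{polynomial strategy of degree $d$} if each $u_i(t)$
is a polynomial of degree at most $d$ in $I^s_i(t)$. Degree one gives the
affine strategies.

\subsubsection{System performance and control objective}
The cost of a strategy is
\[
 J=\E\sum_{t=1}^T
 \begin{bmatrix}x(t)\\u(t)\end{bmatrix}^{\!\top}
 \begin{bmatrix}Q(t)&S(t)\\S(t)^\top&R(t)\end{bmatrix}
 \begin{bmatrix}x(t)\\u(t)\end{bmatrix},
\]
where the block matrix is positive semi-definite and $R(t)$ is positive
definite. Let $J^*$ be the infimum of $J$ over all strategies, and $J_d$ the
infimum over polynomial strategies of degree $d\ge1$.

\begin{problem}\label{prob:one}
Find the least $\Gamma_d\in[1,\infty]$ such that $J_d\le\Gamma_dJ^*$ for every
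system described above.
\end{problem}
The sequence $\Gamma_d$ is non-increasing. We denote its limit by
$\Gamma_\infty$.

For computational questions, all matrices are rational and are listed for each
$t$. The \emph{size} of a system is the bit length of this description. A
strategy is \emph{explicit} if it is given by a program which, from an integer
$b$ and access to the digits of an agent's data, returns the action to within
$2^{-b}$ in time polynomial in $b$ and the size, except on data of probability
at most $2^{-b}$. Polynomials and Boolean circuits acting on rounded data are
examples, when their descriptions have polynomial length.

\begin{problem}\label{prob:two}
Find the ratios $\rho\ge1$ for which a polynomial-time algorithm can, for every
system, (i) return a number in $[J^*,\rho J^*]$, or (ii) return an explicit
strategy with $J\le\rho J^*$.
\end{problem}
Algorithms may be randomized, with success probability $2/3$. The negative
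results for Problem~\ref{prob:two} use the following.

\begin{assumption}\label{ass:clique}
There is no constant $c$ such that, for every fixed $k$, a randomized algorithm
decides in time $O(n^c)$ whether a $k$-partite graph with parts of size $n$ has
a $k$-clique.
\end{assumption}
This follows from the randomized exponential time hypothesis by a standard
argument~\cite[Ch.~14]{Cygan}. Splitting a $3$-coloring instance on $m$
vertices into $k$ blocks gives a clique instance with $n\le3^{\lceil
m/k\rceil}$. If the assumption failed, $3$-coloring would therefore be solvable
in time $O(2^{\varepsilon m})$ for every $\varepsilon>0$.

\subsection{Roadmap of the solution approach}
Section~\ref{sec:prelim} reduces the system to a static team and introduces
operators that turn any strategy into a polynomial one without violating the
information constraints. Their norms bound $\Gamma_d$ from above.
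Section~\ref{sec:one} constructs teams that match the best such bound.
Section~\ref{sec:two} attaches a graph to an arbitrary team. If the graph has a
$k$-clique, the new team does about as well as the old one. Otherwise it does
essentially no better than polynomial strategies of degree $k-1$.

\section{Preliminary results}\label{sec:prelim}

\subsection{Static reduction}
A \emph{team} has finitely many agents $a$, observations $y_a=H_a\omega$,
actions $u_a=F_a(y_a)$, and cost $\|Gu+Z\omega\|^2$, where $G$ has full column
rank. Every team is a system with $T=1$. The converse is the reduction
of~\cite{HoChu}.

\begin{lemma}\label{lem:static}
Every system has the same values $J^*$ and $J_d$ as a team with agents
$a=(i,t)$ and observations $y_a=I^s_i(t)$.
\end{lemma}
See Appendix~\ref{app:static} for the proof.

\subsection{Splitting a function by degree}
Let $X\in\R^m$ have independent zero-mean coordinates with all moments. For a
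scalar or vector-valued $f\in\CC$, define
\[
 (\M f)(z)=\E f(X+z),
\]
and let $\tau_jf$ be the homogeneous term of degree $j$ in the Taylor expansion
of $\M f$ at zero. If $q$ is a non-zero polynomial, then $\M q-q$ has lower
degree than $q$. Hence $\M$ is a degree-preserving bijection on polynomials,
and we may define
\begin{equation}\label{eq:P}
 P_jf=\M^{-1}\tau_jf
 =\sum_{|\alpha|=j}\frac{\E\,\partial^\alpha f(X)}{\alpha!}
   \prod_{i=1}^m A_{i,\alpha_i}(x_i).
\end{equation}
Here $A_{i,l}=\M^{-1}x_i^l$ are the Appell polynomials of $X_i$.

\begin{lemma}\label{lem:P}
The operators $P_j$ have the following properties.
\begin{enumerate}
\item[(P1)] If $q$ is a polynomial of degree at most $d$, then
  $q=\sum_{j\le d}P_jq$.
\item[(P2)] If $f$ is linear, then $P_1f=f$ and $P_jf=0$ for $j\ne1$.
\item[(P3)] If $f(x)$ depends only on $Hx$ for a matrix $H$, then $P_jf$ is a
  polynomial of degree at most $j$ in $Hx$.
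\item[(P4)] Let $f=\sum_{U\subseteq\{1,\dots,m\}}f_U$ be the orthogonal
  Hoeffding decomposition: $f_U$ depends only on the coordinates in $U$ and
  averages to zero over each of them. Then $P_jf_U$ has the same two
  properties, and only multi-indices with support $U$ contribute to it
  in~\eqref{eq:P}.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:P} for the proof.

For $c=(c_0,\dots,c_d)\in\R^{d+1}$ with $c_1=1$, put
\[
 S_c=\sum_{j=0}^d c_jP_j .
\]
Let $\Nm(c)\in[1,\infty]$ be the least constant such that
\begin{equation}\label{eq:N}
 \|S_cf\|^2\le\Nm(c)\,\|f\|^2
\end{equation}
for every $f\in\CC$ and every vector $X=\omega$, of any dimension, that
satisfies Assumption~\ref{ass:noise}. The constant is the same for scalar and
vector-valued $f$.

\subsection{Regular teams}
A team is \emph{regular} if its matrices are rational, its actions are scalar,
and its observations have a common dimension $r$ and positive continuous
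densities on $\R^r$.

\begin{lemma}\label{lem:regular}
If a team satisfies $J^*<\alpha$ and $J_d>\beta$, then so does a regular team
with the same number of non-Gaussian primitive variables.
\end{lemma}
See Appendix~\ref{app:regular} for the proof.

\section{Main results for Problem~\ref{prob:one}}\label{sec:one}

\subsection{Turning a strategy into a polynomial strategy}

\begin{lemma}\label{lem:upper}
If $\Nm(c)<\infty$, then every system satisfies $J_d\le\Nm(c)J^*$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:static}, it suffices to consider a team. Control laws
$F_a\in C_c^\infty$ are dense in $L^2$, so their costs come arbitrarily close
to $J^*$. For such laws, view $u$ as a function of $\omega$. By (P3), $S_cu$ is
a polynomial strategy of degree $d$. By (P2),
\[
 G\,S_cu+Z\omega=S_c(Gu+Z\omega).
\]
Now apply~\eqref{eq:N}.
\end{IEEEproof}

\subsection{A worst-case team}
We first find one function on which every choice of $c$ does badly.

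\begin{lemma}\label{lem:minimax}
Let $0<\gamma<\inf_c\Nm(c)$. There exist a vector $X\in\R^m$ and a function
$f\in\CC$ with values in some $\R^p$ such that
\begin{equation}\label{eq:bad}
 \min_c\|S_cf\|^2>\gamma\|f\|^2 .
\end{equation}
The vector $X$ has a density and independent coordinates, and is a linear
function of primitive variables.
\end{lemma}
See Appendix~\ref{app:minimax} for the proof.

Next we build a team in which $f$ is an admissible control law, while the only
usable polynomial laws are the functions $S_cf$.

Let $\mathcal Q$ be the space of polynomials from $\R^m$ to $\R^p$ of degree at
most $d$. Let $L$ be a linear map from $\mathcal Q$ to a Euclidean space with
\[
 \ker L=\operatorname{span}\{\tau_jf: 0\le j\le d,\ j\ne1\}.
\]
Point evaluations span the dual of $\mathcal Q$, so there are points
$b_1,\dots,b_\ell\in\R^m$ and matrices $K_l$ such that
\[
 Lq=\sum_{l=1}^\ell K_l\,q(b_l),\qquad q\in\mathcal Q .
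\]
For an integer $s\ge1$, let $N=s^{2d+2}$. Let $X_1,\dots,X_N$ be independent
copies of $X$, and let $z$ be an independent standard Gaussian scalar. Put
$b_0=0$. For $1\le i\le N$ and $0\le l\le\ell$, agent $(i,l)$ observes
$X_i+zb_l/s$ and chooses $u_{il}\in\R^p$. With $\bar u_l=N^{-1}\sum_iu_{il}$,
the cost is the expectation of
\begin{multline}\label{eq:team}
 \frac1N\sum_{i=1}^N\Bigl(|u_{i0}|^2+s\sum_{l=1}^\ell|u_{il}-u_{i0}|^2\Bigr)\\
 +s^{2d+1}\Bigl|\sum_{l=1}^\ell K_l\bar u_l-\frac zs\,L\tau_1f\Bigr|^2 .
\end{multline}
The first line is positive definite in $u$, so this defines a team.

\begin{lemma}\label{lem:team}
As $s\to\infty$, these teams satisfy
\[
 \limsup J^*\le\|f\|^2,\qquad \liminf J_d\ge\min_c\|S_cf\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
If all agents $(i,l)$ with the same $l$ use a law $h_l\in\CC$, then
\begin{equation}\label{eq:mean}
 \E[\bar u_l\mid z]=(\M h_l)(zb_l/s).
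\end{equation}

First let every agent use $f$. The first line of~\eqref{eq:team} has
expectation $\|f\|^2+O(1/s)$. By~\eqref{eq:mean} and Taylor's theorem,
\[
 \E\Bigl[\sum_lK_l\bar u_l\Bigm|z\Bigr]
 =\sum_{j\le d}\Bigl(\frac zs\Bigr)^jL\tau_jf+O(s^{-d-1})
\]
in $L^2$, and the sum on the right equals $(z/s)L\tau_1f$. The expected
conditional variance is $O(1/N)$. So the second line of~\eqref{eq:team} has
expectation $O(1/s)$. This proves the first claim.

For the second claim, consider polynomial strategies of degree $d$ whose costs
stay bounded along a sequence $s\to\infty$. The cost is convex and invariant
under permutations of $i$. By averaging, we may assume that agent $(i,l)$ uses
a law $h_l\in\mathcal Q$ that depends on $s$ but not on $i$.

Since $X$ has a density, $q\mapsto\|q(X)\|$ is a norm on $\mathcal Q$. The
norms $\|q(X+zb_l/s)\|$ converge to it, because the moments converge. The first
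line of~\eqref{eq:team} therefore shows that the $h_l$ are bounded and that
$h_l-h_0\to0$. Along a subsequence, all of them converge to one
$h\in\mathcal Q$, and the limit inferior of the cost is at least $\|h\|^2$.

By~\eqref{eq:mean} and Jensen's inequality, the expectation of the second line
is at least $s^{2d+1}\E|\sum_{j\le d}(z/s)^je_j|^2$, where
\[
 e_j=\sum_lK_l\,(\tau_jh_l)(b_l)-\mathbf 1_{\{j=1\}}L\tau_1f .
\]
The variables $1,z,\dots,z^d$ are linearly independent in $L^2$. Hence
$e_j=O(s^{j-d-1/2})\to0$ for each $j\le d$. In the limit,
\[
 \tau_jh-\mathbf 1_{\{j=1\}}\tau_1f\in\ker L .
\]
This polynomial is homogeneous of degree $j$. So $\tau_1h=\tau_1f$, and
$\tau_jh=c_j\tau_jf$ for some scalars $c_j$ when $j\neq1$. By (P1), $h=S_cf$.
\end{IEEEproof}

\subsection{Main results}

\begin{theorem}\label{thm:formula}
Under Assumption~\ref{ass:noise}, for every $d\ge1$,
\[
 \Gamma_d=\inf\{\Nm(c): c\in\R^{d+1},\ c_1=1\}.
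\]
The value of $\Gamma_d$ is unchanged if only static teams are allowed.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:upper} gives $\Gamma_d\le\inf_c\Nm(c)$. For every
$0<\gamma<\inf_c\Nm(c)$, Lemmas~\ref{lem:minimax} and~\ref{lem:team} give a
team with $J_d>\gamma J^*$.
\end{IEEEproof}

\begin{theorem}\label{thm:values}
Under Assumption~\ref{ass:noise}, the following hold.
\begin{enumerate}
\item[(a)] $\Gamma_1=\sigma^2\FI(\mu)$.
\item[(b)] If $\mu$ has no continuously differentiable density, then
  $\Gamma_\infty=\Gamma_1$. In particular, $\Gamma_\infty=2$ for the Laplace
  law, and $\Gamma_\infty=\infty$ for uniform, centered exponential, and
  discrete laws.
\item[(c)] If $\mu$ is not Gaussian, there is a team with one non-Gaussian
  primitive variable for which $J_d>J^*$ for all $d$.
\item[(d)] If the characteristic function of $\mu$ has a simple real zero, then
  $\Gamma_\infty>1$. An example is an equal mixture of two Gaussians with the
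  same variance and different means.
\item[(e)] For the logistic law, $\Gamma_3<\Gamma_1=\pi^2/9$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) We have $P_0f=\E f$ and $P_1f=\sum_i(\E\,\partial_if)\,\omega_i$. These are
orthogonal, so $c_0=0$ is optimal. Also $\E\,\partial_if=\E f_{\{i\}}'$. Taking
$f(x)=x$ in~\eqref{eq:fisher} gives $\sigma^2\FI(\mu)\ge1$, and the
corresponding product for a Gaussian coordinate is $1$. Thus
\[
 \|P_1f\|^2\le\sigma^2\FI(\mu)\sum_i\|f_{\{i\}}\|^2
 \le\sigma^2\FI(\mu)\|f\|^2 .
\]
Functions of one coordinate show that the constant is sharp.

(b) Suppose first that $\mu$ has finite support. Choose $f\in C_c^\infty(\R)$
that vanishes on the support, with $\E f'=1$ and $\E f^{(j)}=0$ for
$2\le j\le d$. Then $\|f\|=0$ and $S_cf=x$, so $\Nm(c)=\infty$ for every $c$.

Now let the support be infinite and $\Nm(c)<\infty$. Let $j$ be the largest
index with $c_j\ne0$, and suppose that $j\ge2$. For a function $f$ of one
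coordinate with law $\mu$, the coefficient of $x^j$ in $S_cf$ is
$c_j\E f^{(j)}/j!$. The $L^2(\mu)$ seminorm is a norm on polynomials, so
$|\E f^{(j)}|\le C\|f\|$ for some $C$. By the Riesz theorem, the $j$th
distributional derivative of $\mu$ is $\phi\mu$ with $\phi\in L^2(\mu)$. This
is a finite measure and $j\ge2$, so $\mu$ has a density. Then $\phi\mu$ is an
integrable function, so the density is of class $C^{j-1}$, contrary to the
hypothesis. Hence $j=1$ and $\Nm(c)\ge\Gamma_1$.

The density $e^{-|x|}/2$ has $\sigma^2=2$ and $\FI=1$. The other listed laws
have $\FI=\infty$.

(c) Let one agent observe $y=\omega_1+\omega_2$, where $\omega_1$ has law $\mu$
and $\omega_2$ is Gaussian. Let the cost be $\|u-\omega_1\|^2$. If $p$ is the
density of $y$, then
\begin{align*}
 \E[\omega_1\mid y]&=y+(\log p)'(y),\\
 \operatorname{var}(\omega_1\mid y)&=1+(\log p)''(y).
\end{align*}
If $J_d=J^*$, the conditional mean is a polynomial, and so is $\log p$. Since
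$p$ is integrable, $\log p$ has even degree and a negative leading coefficient.
Since $(\log p)''\ge-1$, the degree is two. So $y$ is Gaussian, and dividing
characteristic functions shows that $\mu$ is Gaussian.

(d) Let $\xi$ be the zero. Then $\M$ annihilates $\cos\xi x$ and $\sin\xi x$.
Since the zero is simple, one of them, say $\phi$, has $\int x\phi\,d\mu\ne0$.
Choose $\theta$ so that $f=x-\theta\phi$ has $\|f\|^2<\sigma^2$. Then $S_cf=x$,
so $\Nm(c)\ge\sigma^2/\|f\|^2>1$ for all $c$ and $d$.

(e) See Appendix~\ref{app:logistic}.
\end{IEEEproof}

\section{Main results for Problem~\ref{prob:two}}\label{sec:two}

\subsection{Attaching a graph to a team}
Fix $k\ge2$, a regular team $\TT$, and rational numbers $\alpha,\beta$ with
\begin{equation}\label{eq:gap}
 J^*(\TT)<\alpha<\beta<J_{k-1}(\TT).
\end{equation}
In this section, constants may depend on these choices but not on $n$, and $n$
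is sufficiently large.

Choose bounded continuous laws $F^\circ_a$ whose cost in $\TT$ is less than
$\alpha$. By dominated convergence, there is a rational $\delta>0$ such that
the actions $F_a^\circ(y_a+\delta\zeta)$ still cost less than $\alpha$, where
$\zeta$ is the sum of $k$ independent standard Gaussian vectors in $\R^r$ that
are independent of $\omega$.

Let $\GG$ be a $k$-partite graph with vertices $v=(j,l)$, $1\le j\le k$,
$1\le l\le n$. A \emph{non-edge} is a pair of non-adjacent vertices in
different parts. Give each vertex an independent standard Gaussian vector
$g_v\in\R^r$, and let $g=(g_v)_v$. The team $\TT_\GG$ has two kinds of agents.
\begin{itemize}
\item For each agent $a$ of $\TT$, a \emph{principal} chooses $u_a$. It
  observes
  \[
   y_a+\delta\sum_{j=1}^kg_{j,1}
   \quad\text{and all differences}\quad g_{j,l}-g_{j,1}.
  \]
\item For each $a$ and each vertex $v$, a \emph{helper} observes $y_a$ and all
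  $g_{v'}$ with $v'\ne v$. It chooses a scalar $u_{a,v,v'}$ for each non-edge
  $\{v,v'\}$.
\end{itemize}
For each $a$ and each non-edge, define the residual
\[
 \varrho_{a,v,v'}=u_a-u_{a,v,v'}-u_{a,v',v}.
\]
The cost of $\TT_\GG$ is the cost of the principals' actions in $\TT$ plus
\begin{equation}\label{eq:penalty}
 n^{12k}\sum\|\varrho_{a,v,v'}\|^2+n^{-4}\sum\|u_{a,v,v'}\|^2 .
\end{equation}
There are $O(n)$ agents and primitive variables and $O(n^2)$ actions, and all
coefficients have $O(\log n)$ bits. So $\TT_\GG$ can be written down in time
$O(n^5)$. The exponent does not depend on $k$. No non-Gaussian variable has
been added.

\begin{lemma}\label{lem:yes}
If $\GG$ has a $k$-clique, then $J^*(\TT_\GG)\le\alpha$.
\end{lemma}
\begin{IEEEproof}
Let the clique be $\{(j,l_j)\}_j$. Principal $a$ can compute
\[
 u_a=F_a^\circ\Bigl(y_a+\delta\sum_jg_{j,l_j}\Bigr).
\]
Each non-edge has an endpoint outside the clique. The helper at that endpoint
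can also compute $u_a$. Let it output $u_a$, and let the other helper output
zero. All residuals vanish, and~\eqref{eq:penalty} is $O(n^{-2})$.
\end{IEEEproof}

\subsection{Recovering a clique from a good strategy}
Write the action of principal $a$ as $f_a(y_a,g)$. Adding a vector $w$ to every
$g_{j,l}$ in one part $j$ has the same effect on the principal's observation as
adding $\delta w$ to $y_a$. Therefore, with $\mathbf 1_j$ the indicator of part
$j$,
\begin{equation}\label{eq:shift}
 f_a(y,\,g+w\mathbf 1_j)=f_a(y+\delta w,\,g).
\end{equation}
Put $h=\delta/n$. For $e\in\R^r$, let $\Delta_eF(y)=F(y+he)-F(y)$. The next
lemma says that a strategy which beats all polynomials of degree $k-1$ has a
detectable difference of order $k$.

\begin{lemma}\label{lem:difference}
Let $\beta<\beta'<J_{k-1}(\TT)$. There are a box $\mathcal B\subset\R^r$, a
finite set $\mathcal E$ of rational vectors, and constants $c_1,c_2>0$ with the
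following property. For every strategy $(F_a)$ of $\TT$ with cost at most
$\beta'$, there are an agent $a$ and $e\in\mathcal E$ such that
\[
 \operatorname{vol}\{y\in\mathcal B:|\Delta_e^kF_a(y)|\ge c_1h^k\}\ge c_2/n .
\]
\end{lemma}
See Appendix~\ref{app:difference} for the proof.

\begin{lemma}\label{lem:no}
If $\TT_\GG$ has a strategy with cost at most $\beta$, then $\GG$ has a
$k$-clique. If the strategy is explicit, a randomized algorithm finds one with
probability at least $0.9$, using $O(n\log n)$ evaluations of the strategy to
$n$ digits.
\end{lemma}
\begin{IEEEproof}
Draw $a$, $e\in\mathcal E$, and $y\in\mathcal B$ uniformly, and draw $g$ from
its Gaussian law, all independently.

\emph{Step 1: a large difference.}
For fixed $g$, the functions $f_a(\cdot,g)$ form a strategy of $\TT$. Its cost
has mean at most $\beta$ over $g$. By Markov's inequality, it is at most
$\beta'$ with probability at least $1-\beta/\beta'$. By
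Lemma~\ref{lem:difference}, there is a constant $c_3>0$ such that
\begin{equation}\label{eq:large}
 |\Delta_e^kf_a(y,g)|\ge c_1h^k
\end{equation}
with probability at least $c_3/n$.

\emph{Step 2: bisection.}
For $i\in\{0,\dots,n\}^k$, define
\[
 g^{(i)}_{j,l}=g_{j,l}+\frac en\,\mathbf 1_{\{l\le i_j\}},
 \qquad D(i)=f_a(y,g^{(i)}).
\]
The \emph{increment} of $D$ over an integer box is the alternating sum of its
values at the $2^k$ corners. By~\eqref{eq:shift}, the increment over $[0,n]^k$
is $\Delta_e^kf_a(y,g)$. Increments add when a box is cut in two. Bisect
repeatedly, each time keeping the half whose increment is larger in absolute
value. After at most $k\lceil\log_2n\rceil$ cuts, we reach a unit box
$\prod_j[l_j-1,l_j]$. On the event~\eqref{eq:large}, its increment has absolute
value at least
\begin{equation}\label{eq:unit}
 c_1h^k(2n)^{-k}=c_4n^{-2k}.
\end{equation}
Output the vertices $v_j=(j,l_j)$.

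\emph{Step 3: the output is a clique.}
Along side $j$ of the unit box, only $g_{v_j}$ changes. Suppose that
$\{v,v'\}$ is a non-edge among the output vertices. Since $u_{a,v,v'}$ does not
depend on $g_v$, its increment is zero. The same holds for $u_{a,v',v}$. So the
increment of $D$ equals that of $\varrho_{a,v,v'}$.

For fixed $a$, $e$, and $i$, the law of $(y,g^{(i)})$ has a density with
respect to the law of $(y_a,g)$, and the $L^2$ norm of that density is bounded
by a constant. This holds because the density of $y_a$ is bounded below on
$\mathcal B$, and $g^{(i)}$ is a Gaussian vector shifted by a vector of squared
length at most $k|e|^2/n$. By~\eqref{eq:penalty} and the Cauchy--Schwarz
inequality,
\[
 \E|\varrho_{a,v,v'}(y,g^{(i)})|=O(n^{-6k}).
\]
There are $O(n^{k+2})$ choices of $i$ and of a non-edge. So, except with
probability $O(n^{2-2k})=O(n^{-2})$, all these residuals are at most $n^{-3k}$
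in absolute value. In that case, a unit box containing a non-edge has increment
at most $2^kn^{-3k}$, which is less than~\eqref{eq:unit}.

Thus one trial outputs a clique with probability at least $c_3/(2n)$. In
particular, a clique exists. Each trial uses $O(\log n)$ evaluations, its
output can be checked, and $O(n)$ trials suffice.

\emph{Step 4: finite precision.}
Evaluate an explicit strategy with $b=n$. By the density bound in Step~3, the
probability that any point $(y,g^{(i)})$ gives exceptional data is
$O(n^k2^{-n/2})$. Otherwise, the evaluation errors reduce~\eqref{eq:unit} by
only $O(2^{-n})$. Each non-zero coordinate of a principal's observation is a
rational affine function of $(y,g)$ with a bounded density. So sampling
polynomially many digits of $(y,g)$ supplies all the digits that the program
reads, except with exponentially small probability.
\end{IEEEproof}

\subsection{Main results}

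\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:noise} hold.
\begin{enumerate}
\item[(a)] If $\mu$ has rational moments, then for each fixed $d$, the value
  $J_d$ and a polynomial strategy attaining it can be computed in polynomial
  time. Hence both tasks of Problem~\ref{prob:two} are solvable for every
  $\rho>\Gamma_\infty$, and for $\rho=\Gamma_d$ whenever this is finite.
\item[(b)] Under Assumption~\ref{ass:clique}, neither task is solvable for any
  $\rho<\Gamma_\infty$, even for static teams.
\item[(c)] Under Assumption~\ref{ass:clique}, if $\mu$ is not Gaussian, there
  are no function $\Phi$ and constant $c$ such that either task is solvable
  with $\rho=1+\varepsilon$ in time $\Phi(\varepsilon)\cdot\mathrm{size}^c$ for
  all $\varepsilon>0$. This holds even for static teams with one non-Gaussian
  primitive variable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Form the team of Lemma~\ref{lem:static}. The cost is a convex quadratic in
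the $\mathrm{size}^{O(d)}$ coefficients of the control laws. Its coefficients
involve expectations of products of at most $2d$ linear forms in $\omega$.
These are computed exactly by expanding the products and using independence.
The normal equations are then solved by Gaussian elimination. Finally,
$J^*\le J_d\le\Gamma_dJ^*$.

(b) Suppose that a polynomial-time algorithm achieves $\rho<\Gamma_\infty$ on
teams. Fix $k\ge2$. Since $\rho<\Gamma_{k-1}$, some team has
$J_{k-1}>\rho J^*$. By Lemma~\ref{lem:regular}, we can choose a regular team
$\TT$ and numbers that satisfy~\eqref{eq:gap} and $\rho\alpha<\beta$. These
choices do not depend on the graph.

Given $\GG$, run the algorithm on $\TT_\GG$. For task~(i),
Lemmas~\ref{lem:yes} and~\ref{lem:no} show that a correct output is less than
$\beta$ if $\GG$ has a $k$-clique, and at least $\beta$ otherwise. For
task~(ii), if $\GG$ has a $k$-clique, a correct output is a strategy with cost
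less than $\beta$, and Lemma~\ref{lem:no} finds a clique. We impose a time
limit on the evaluations and accept only a verified clique. Repetition reduces
the error probability.

In both cases, the running time is $O(n^c)$ with $c$ independent of $k$. This
contradicts Assumption~\ref{ass:clique}.

(c) Take the team of Theorem~\ref{thm:values}(c). For each $k$, choose
$\varepsilon_k>0$ such that $(1+\varepsilon_k)J^*<J_{k-1}$, and repeat the
proof of~(b). The factor $\Phi(\varepsilon_k)$ does not affect the exponent
of~$n$.
\end{IEEEproof}

\begin{remark}
The proofs of Theorem~\ref{thm:formula} and Theorem~\ref{thm:main}(b) use few
properties of the auxiliary Gaussian variables. They have zero mean, all
moments, and a bounded positive continuous density. They can be sampled
efficiently, and the likelihood ratio of a shift by $w$ has second moment
$1+O(w^2)$. The Laplace law has all these properties. So the threshold is still
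$2$ when \emph{every} primitive variable is Laplace.
\end{remark}

\subsection{Implementation of the polynomial strategy}
Before the system runs, the designer solves the least squares problem in the
proof of Theorem~\ref{thm:main}(a). This needs only the first $2d$ moments of
$\mu$. At time $t$, agent $i$ removes the effect of the known actions from its
observations and evaluates a polynomial at the result. No conditional density
is computed.

\section{Discussion and Conclusion}
For finite-horizon partially nested systems satisfying
Assumption~\ref{ass:noise}, we obtained the following picture.
\begin{itemize}
\item The best linear strategy loses at most the factor $\sigma^2\FI(\mu)$,
  whatever the graph, horizon, or cost, and this factor is sharp.
\item Under Assumption~\ref{ass:clique}, no efficient method has a worst-case
  guarantee better than the limit of those of polynomial strategies. For laws
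  without a continuously differentiable density, linear strategies already
  reach this limit.
\item In the hard instances, the number of non-Gaussian variables does not grow
  with the graph, and in Theorem~\ref{thm:main}(c) it is one. Each conditional
  mean there reduces to one-dimensional integration, so the difficulty lies in
  coordinating the agents.
\end{itemize}

These results do not conflict with the explicit solution of~\cite{AM}, where
all agents observe the state of the hub. If that state is hidden, a star
network can represent any static team, up to an arbitrarily small control
penalty.

The negative results are worst-case statements. The teams $\TT_\GG$ have a
growing number of agents and weights of order $n^{12k}$. So we have not
excluded better algorithms for a fixed number of agents, or algorithms whose
running time is polynomial in the condition number of the cost. We also do not
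know whether $\Gamma_\infty>1$ for every non-Gaussian law.
Theorem~\ref{thm:formula} reduces this to a question about Appell polynomials.

\appendices

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}
The vector $I_i^s(t)$ is a linear function of $\omega$. By partial nestedness,
it is also a fixed linear function of $I_i(t)$.

Conversely, fix a strategy. We show by induction on $t$ that $I_i(t)$ is a
function of $I_i^s(t)$. Suppose that $u_j(\tau)$ belongs to $I_i(t)$ or enters
one of its observations. Then $\tau<t$, and $I_j^s(\tau)$ is part of
$I_i^s(t)$. By the induction hypothesis, $u_j(\tau)$ is a function of
$I_i^s(t)$. Adding back the effect of these actions recovers the observations.
So both descriptions allow the same action processes.

The total cost is a positive semi-definite quadratic form in $(u,\omega)$, and
can be written as $|Gu+Z\omega|^2$. If it vanishes at $\omega=0$, positive
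definiteness of $R(t)$ gives $u(1)=0$, $u(2)=0$, and so on. Hence $G$ has full
column rank.

\section{Proof of Lemma~\ref{lem:P}}\label{app:P}
\begin{enumerate}
\item[(P1)] The polynomial $\M q$ equals $\sum_{j\le d}\tau_jq$. Apply
  $\M^{-1}$.
\item[(P2)] Since $\E X=0$, we have $\M f=f$.
\item[(P3)] Directional derivatives commute with $\M$. For $v\in\ker H$, we get
  $\partial_v\M f=0$, hence $\partial_v\tau_jf=0$, hence
  $\M\partial_vP_jf=0$. Since $\M$ is injective on polynomials, $P_jf$ is
  constant along $\ker H$.
\item[(P4)] If $\alpha_i>0$ for some $i\notin U$, then $\partial^\alpha f_U=0$.
  If $\alpha_i=0$ for some $i\in U$, then averaging over $X_i$ commutes with
  $\partial^\alpha$ and gives zero. The remaining terms of~\eqref{eq:P} have
  the required form, because $\E A_{i,l}(X_i)=(\M A_{i,l})(0)=0$ for $l\ge1$.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
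Split each agent into agents with scalar actions and the same observation. Pad
the observations with zeros to a common dimension. Fix bounded continuous laws
with cost less than $\alpha$.

Add to each observation an independent standard Gaussian vector multiplied by a
small rational $\varepsilon>0$. The observations now have positive continuous
densities. The fixed laws still cost less than $\alpha$, by dominated
convergence. The value $J_d$ does not decrease: averaging a polynomial strategy
over the added noise gives a polynomial strategy of the original team, whose
cost is no larger by Jensen's inequality.

Keep $\varepsilon$ fixed and perturb the original matrices to rational ones.
The cost of the fixed laws varies continuously. So does $J_d$, which is the
minimum of a quadratic in finitely many coefficients. Its Hessian is positive
definite because $G$ has full column rank and each observation has a density.

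\section{Proof of Lemma~\ref{lem:minimax}}\label{app:minimax}
For a function $f$ of primitive variables, let
\[
 \Psi_f(c)=\|S_cf\|^2-\gamma\|f\|^2 .
\]
This is a convex quadratic on the affine space $\{c_1=1\}$. By hypothesis, for
each $c$ there is an $f$ with $\Psi_f(c)>0$.

Let $f_0$ be the sum of the Appell polynomials of degrees $0,\dots,d$ of one
Gaussian variable. They are linearly independent in $L^2$, so $\Psi_{f_0}$ has
a positive definite Hessian. The compact set $\{\Psi_{f_0}\le0\}$ is covered by
finitely many sets $\{\Psi_{f_i}>0\}$, $1\le i\le q$. Thus
$\max_{0\le i\le q}\Psi_{f_i}\ge\eta$ everywhere, for some $\eta>0$.

If the maximum of finitely many finite convex functions is at least $\eta$
everywhere, then so is some convex combination of
them~\cite[Thm.~21.1]{Rockafellar}. Adding a small multiple of $\Psi_{f_0}$, we
obtain weights $\theta_i\ge0$ with $\theta_0>0$ such that
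$\sum_i\theta_i\Psi_{f_i}$ has a positive minimum. Regard the $f_i$ as
functions of one vector $\omega$. Unused coordinates do not
affect~\eqref{eq:P}. The sum is then $\Psi_f$ for $f=(\sqrt{\theta_i}f_i)_i$.

Finally, replace $\omega$ by $X=\omega+\varepsilon\omega'$, with $\omega'$ an
independent standard Gaussian vector. The coefficients of $\Psi_f$ are
continuous in $\varepsilon$, and its Hessian at $\varepsilon=0$ is positive
definite. So~\eqref{eq:bad} holds for small $\varepsilon>0$.

\section{Proof of Theorem~\ref{thm:values}(e)}\label{app:logistic}
For the standard logistic density $p$, the score $\psi=-p'/p=\tanh(x/2)$ is
uniformly distributed on $[-1,1]$. Thus $\FI=1/3$, and $\sigma^2=\pi^2/3$ gives
$\Gamma_1=\pi^2/9>1$. All ratios $p^{(j)}/p$ are bounded. Integration by parts
shows that each functional $f\mapsto\E\,\partial^\alpha f$ is bounded on $L^2$,
for logistic and Gaussian coordinates alike.

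Consider $S=P_1+\theta P_3$. By (P4), it suffices to bound its norm on each
Hoeffding component $U$. For $|U|=0$ or $|U|>3$, the norm is zero. For
$|U|\in\{2,3\}$, it is $O(|\theta|)$, uniformly in the dimension. For one
Gaussian coordinate, the Appell polynomials are the orthogonal Hermite
polynomials, so the norm is $\max(1,|\theta|)$.

For one logistic coordinate, $P_1$ has rank one, and its norm is attained at
$\psi$. Its largest singular value is simple, so
\[
 \frac{d}{d\theta}\|S\|^2\Big|_{\theta=0}
 =\frac{2\,\E[(P_1\psi)(P_3\psi)]}{\|\psi\|^2}.
\]
We have $\psi'=(1-\psi^2)/2$ and $\psi'''=-(1-3\psi^2)(1-\psi^2)/4$, so
$\E\psi'=1/3$ and $\E\psi'''=-1/15$. Therefore
\[
 P_1\psi=x/3,\qquad P_3\psi=-(x^3-3\sigma^2x)/90 .
\]
Since $\E x^4-3\sigma^4=2\pi^4/15$, the derivative is negative. For small
$\theta>0$, it follows that $\Nm(0,1,0,\theta)<\pi^2/9$.

\section{Proof of Lemma~\ref{lem:difference}}\label{app:difference}
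The strategies of $\TT$ with cost at most $\beta'$ form a closed, bounded,
convex subset $\mathcal A$ of a Hilbert space. So $\mathcal A$ is weakly
compact. For an agent $a$, a non-zero rational vector $e$, and
$\chi\in C_c^\infty(\R^r)$, consider the functional
\[
 F\longmapsto\int F_a\,\partial_e^k\chi\,dy .
\]
It is continuous, because the density of $y_a$ is bounded below on compact
sets.

Suppose that all these functionals vanish at $F$. The operators $\partial_e^k$
span the partial derivatives of order $k$. So all distributional derivatives of
order $k$ of each $F_a$ vanish, and $F_a$ is almost everywhere a polynomial of
degree at most $k-1$. This is impossible for $F\in\mathcal A$. By compactness,
there are $\eta>0$ and a finite list of triples $(a,e,\chi)$ such that every
$F\in\mathcal A$ satisfies
\[
 \Bigl|\int F_a\,\partial_e^k\chi\,dy\Bigr|\ge\eta
\]
for some triple in the list. Let $\mathcal E$ be the set of listed vectors. Let
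$\mathcal B$ be a rational box containing the unit neighborhoods of the
supports of the listed functions. The norms $\|F_a\|_{L^2(\mathcal B,dy)}$ are
bounded uniformly over $\mathcal A$.

Fix $F\in\mathcal A$ and its triple, and put $\chi_h=h^{-k}\Delta_{-e}^k\chi$.
For large $n$, this function is supported in $\mathcal B$, and it converges
uniformly to $(-1)^k\partial_e^k\chi$. Thus $|\int F_a\chi_h|\ge\eta/2$ for all
$n$ beyond a threshold that does not depend on $F$.

Choose $c_1>0$ with $c_1\int|\chi|\le\eta/4$ for all listed $\chi$, and define
\begin{align*}
 V&=\{y\in\operatorname{supp}\chi:|\Delta_e^kF_a(y)|\ge c_1h^k\},\\
 W&=V+\mathbb Z\,he .
\end{align*}
The set $W$ is invariant under translation by $he$. A change of variables
therefore gives
\[
 \Bigl|\int_{W^c}F_a\chi_h\Bigr|
 =h^{-k}\Bigl|\int_{W^c}\chi\,\Delta_e^kF_a\Bigr|\le\frac\eta4 .
\]
Hence $|\int_WF_a\chi_h|\ge\eta/4$. By the Cauchy--Schwarz inequality,
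$\operatorname{vol}(W\cap\mathcal B)$ is at least a positive constant. Only
$O(n)$ of the translates of $V$ that make up $W$ meet $\mathcal B$. So
$\operatorname{vol}(V)\ge c_2/n$.

\end{document}
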